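\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\spa{span}
\DeclareMathOperator\Supp{supp}

\begin{document}

\title{Copositive matrices modelled on flag spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a copositive matrix whose inverse is nonnegative and has zero diagonal. We say that $A$ is of Horn type. The index sets on which $A^{-1}$ vanishes form a flag complex, which describes the zeros of $A$. For $n \geq 5$ this complex is the $n$-cycle exactly for Hildebrand's matrices with non-minimal circulant zero support set, and we ask which complexes can take the place of the cycle. If $A$ has $k$ negative eigenvalues, then the complex is a sphere of dimension $k-1$. Conversely, this condition implies copositivity, and $A$ is extremal unless the sphere is a join. We show that every flag 2-sphere occurs and that every piecewise linear sphere occurs after edge subdivisions, while in each dimension from 3 on some flag polytopal spheres do not occur. The matrices of Horn type turn out to be universal. For $k \geq 2$, the strictly copositive matrices with at most $k$ negative eigenvalues are exactly the products $B^TAB$, where $B$ is element-wise positive and $A$ is an extremal matrix of Horn type with $k$ negative eigenvalues. In particular, Hildebrand's matrices generate all strictly copositive matrices with two negative eigenvalues.
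\end{abstract}

\section{Introduction}

A matrix $A$ in the space ${\cal S}^n$ of real symmetric $n \times n$ matrices is {\it copositive} if $x^TAx \geq 0$ for all $x \in \mathbb R_+^n$, and {\it strictly copositive} if equality holds only for $x = 0$. The copositive matrices form a cone ${\cal C}^n$. Those which are not the sum of a positive semi-definite and a nonnegative matrix are called {\it exceptional}, and they exist only for $n \geq 5$ \cite{Diananda}. The extreme rays of ${\cal C}^n$ have been classified up to order 6 \cite{Hildebrand12},\cite{AHD}. For larger orders one has special families, such as the matrices with entries $-1,0,1$ of \cite{HoffmanPereira}.

A {\it zero} of $A \in {\cal C}^n$ is a non-zero $u \in \mathbb R_+^n$ with $u^TAu = 0$. It is {\it minimal} if its support contains no other support of a zero properly. Hildebrand \cite{Hildebrand17} studied the exceptional matrices which have, for each edge of the cycle $C_n$, a zero whose support is the complement of that edge. If such a matrix has zeros which are not proportional to these $n$ vectors, then it is said to have {\it non-minimal circulant zero support set}. He proved that the latter matrices exist for all $n \geq 5$, are extremal, and form a manifold of codimension $2n$. The first of them is the Horn matrix $H$ \cite{HallNewman}, which we display together with its inverse:
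\[ H = \left( \begin{array}{rrrrr} 1&-1&1&1&-1\\ -1&1&-1&1&1\\ 1&-1&1&-1&1\\ 1&1&-1&1&-1\\ -1&1&1&-1&1 \end{array} \right), \qquad
H^{-1} = \frac12 \begin{pmatrix} 0&0&1&1&0\\ 0&0&0&1&1\\ 1&0&0&0&1\\ 1&1&0&0&0\\ 0&1&1&0&0 \end{pmatrix}. \]
The inverse is nonnegative, and it vanishes exactly on the diagonal and on the edges of the cycle. We shall see that this property characterizes Hildebrand's non-minimal family in every order (Theorem \ref{thm:cycle}). We call a copositive matrix {\it of Horn type} if its inverse is nonnegative with zero diagonal. The index sets on which the inverse vanishes form a simplicial complex, the {\it zero complex}.

In this paper we ask two questions. Which complexes other than cycles occur as zero complexes? And which quadratic inequalities on the orthant follow from the resulting matrices by a nonnegative substitution of variables?

The zero complex of a matrix of Horn type with $k$ negative eigenvalues is a flag triangulation of the sphere $S^{k-1}$, and this condition is also sufficient for copositivity (Theorem \ref{thm:criterion}). Cycles thus correspond to $k = 2$. The matrix generates an exposed ray of ${\cal C}^n$ unless the sphere is a join (Theorem \ref{thm:extremal}). We prove that every flag 2-sphere is a zero complex (Theorem \ref{thm:dim2}), and that a complex can be turned into a zero complex by edge subdivisions if and only if it is a piecewise linear sphere (Theorem \ref{thm:PL}). From dimension 3 on the subdivisions cannot be avoided, even for flag boundaries of polytopes, because of a bound on linking numbers (Theorem \ref{thm:obstruction}).

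Our main result answers the second question. For $k \geq 2$, a matrix $Q$ is strictly copositive and has at most $k$ negative eigenvalues if and only if
\[ Q = B^TAB, \]
where $B$ is a rectangular matrix with positive entries and $A$ is an exceptional extremal matrix of Horn type with $k$ negative eigenvalues (Theorem \ref{thm:universal}). A single term suffices, and there is no remainder. Hence every strictly copositive form is a restriction of a form of Horn type, and the number of negative eigenvalues determines the dimension of the sphere which is needed. The case $k = 2$ shows that the matrices of \cite{Hildebrand17}, although defined by a very special pattern of zeros, account for all strictly copositive forms with two negative eigenvalues (Corollary \ref{cor:two}).

Several earlier works are close to ours. Johnson and Reams \cite{JohnsonReams} used conditions on the inverse to recognize exceptional matrices. They showed that in order 5 the only exceptional matrices of Horn type are the scaled and permuted copies of $H$. Copositive matrices with one negative eigenvalue were studied in \cite{Jargalsaikhan}. Mu\~noz, Paat, and Serrano \cite{MPS} described the maximal convex sets on which a quadratic form is nonnegative by non-expansive maps between spheres, the polyhedral sets corresponding to piecewise isometries. For a matrix of Horn type the orthant is such a maximal set. Our Lemma \ref{lem:separation} is contained in their work, and the equivalence of (i) and (ii) in Theorem \ref{thm:criterion} is essentially the simplicial case of their description. The existence and universality theorems require in addition that the cone has no more facets than dimensions. This is achieved in Section \ref{sec:subdivision} by means of stress matrices from rigidity theory \cite{Connelly},\cite{Alfakih}. We also adapt the folding construction of Brehm \cite{Brehm}, see also \cite{AkopyanTarasov}. For $k = 2$ the vector configurations below are known in pseudo-hyperbolic geometry as lightlike polygons \cite{TamburelliWolf},\cite{Moriani}.

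Section \ref{sec:ico} contains an explicit example on the icosahedron. Three lemmas which do not involve copositivity are deferred to an appendix.

\subsection{Further notations}

We write $\nu(M)$ for the number of negative eigenvalues of $M \in {\cal S}^n$, and $M_I$ for its principal submatrix with index set $I$. The signs $\geq$ and $>$ are meant element-wise, while $\succeq$ and $\succ$ refer to definiteness. The canonical basis vectors are $e_i$, the all-ones vector is ${\bf 1}$, and $|\cdot|$ is the Euclidean norm. For $r \leq r'$ we embed $\mathbb R^r$ in $\mathbb R^{r'}$ by appending zeros.

For a simplicial complex $\Delta$ with vertex set $\{1,\dots,n\}$ we put
\[ Z(\Delta) = \{ y \in \mathbb R_+^n \,|\, \Supp y \in \Delta \}, \qquad |\Delta| = \{ y \in Z(\Delta) \,|\, {\bf 1}^Ty = 1 \}. \]
We call $\Delta$ an {\it $m$-sphere} if $|\Delta|$ is homeomorphic to $S^m$. It is {\it flag} if every set of pairwise adjacent vertices is a face. A flag complex is a {\it join} if its non-adjacent pairs form a disconnected graph on $\{1,\dots,n\}$.

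\begin{definition}
Let ${\cal H}^n \subset {\cal S}^n$ be the set of non-singular nonnegative matrices with zero diagonal. For $G \in {\cal H}^n$, let $\Delta(G)$ be the flag complex $\{ I \,|\, G_I = 0 \}$. A matrix $A \in {\cal C}^n$ is {\sl of Horn type} if $A = G^{-1}$ for some $G \in {\cal H}^n$, and then $\Delta(G)$ is its {\sl zero complex}.
\end{definition}

Note that $Z(\Delta(G))$ consists of the vectors $y \geq 0$ with $y^TGy = 0$.

Let $\mathbb R^{r,k}$ be the space $\mathbb R^r \times \mathbb R^k$ with the bilinear form $[(a,b),(a',b')] = a^Ta' - b^Tb'$. If $G \in {\cal S}^n$ is non-singular and $\nu(G) = k$, then $\mathbb R^{n-k,k}$ has a basis $p_i = (\xi_i,\theta_i)$, $i = 1,\dots,n$, with $[p_i,p_j] = G_{ij}$. We call it a {\it frame} of $G$. If $\Xi,\Theta$ are the matrices with columns $\xi_i,\theta_i$, then $G = \Xi^T\Xi - \Theta^T\Theta$. The relations $x_i = [p_i,q]$ define a linear bijection between $x \in \mathbb R^n$ and $q \in \mathbb R^{n-k,k}$, under which
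\begin{equation} \label{frame}
x^TG^{-1}x = [q,q].
\end{equation}

\section{Conditions for copositivity}

In this section we decide which matrices in ${\cal H}^n$ have a copositive inverse, and when this inverse is extremal. Two lemmas are needed.

\begin{lemma} \label{lem:separation}
Let $K \subset \mathbb R^{r,k}$ be a convex cone such that $[q,q] \geq 0$ on $K$, and let $v \in \mathbb R^k$ be a unit vector. Then there exists $w \in \mathbb R^r$ with $|w| \leq 1$ such that $[(w,v),q] \geq 0$ for all $q \in K$.
\end{lemma}

\begin{proof}
We follow \cite[Section 4]{MPS}. The open convex cone $U = \{ (a,b) \,|\, v^Tb > |a| \}$ is disjoint from $K$. Hence some functional $w^Ta - c^Tb$ is nonnegative on $K$ and negative on $U$. Since $U$ contains all $(0,b)$ with $v^Tb > 0$, the vector $c$ is a positive multiple of $v$, and we may take $c = v$. Since $(a,v) \in U$ for $|a| < 1$, we get $|w| \leq 1$.
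\end{proof}

\begin{lemma} \label{lem:injective}
For every frame of $G \in {\cal H}^n$, the matrix $\Theta$ is injective on $Z(\Delta(G))$.
\end{lemma}

\begin{proof}
If $y,y' \in Z(\Delta(G))$ and $\Theta y = \Theta y'$, then
\[ |\Xi(y-y')|^2 = (y-y')^TG(y-y') = -2y^TGy' \leq 0. \]
Hence $\sum_i (y_i-y_i')p_i = 0$ and $y = y'$.
\end{proof}

\begin{theorem} \label{thm:criterion}
Let $G \in {\cal H}^n$, $k = \nu(G)$, $\Delta = \Delta(G)$, and fix a frame of $G$. Then the following are equivalent:
\begin{itemize}
\item[(i)] $G^{-1}$ is copositive;
\item[(ii)] $\Theta$ maps $Z(\Delta)$ bijectively onto $\mathbb R^k$;
\item[(iii)] $\Delta$ is a $(k-1)$-sphere.
\end{itemize}
\end{theorem}

\begin{proof}
We have $k \geq 1$, because $\tr G = 0$.

(i) $\Rightarrow$ (ii): By \eqref{frame}, Lemma \ref{lem:separation} applies to $K = \{ q \,|\, [p_i,q] \geq 0\ \forall\, i \}$. Given a unit vector $v$, let $w$ be as in that lemma, and write $(w,v) = \sum_i y_ip_i$. Then $y^Tx \geq 0$ for all $x \geq 0$, so $y \geq 0$. Moreover, $0 \leq y^TGy = |w|^2 - 1 \leq 0$. Thus $y \in Z(\Delta)$ and $\Theta y = v$. Injectivity is Lemma \ref{lem:injective}.

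(ii) $\Rightarrow$ (i): Let $x \geq 0$ correspond to $q = (a,b)$. Choose $y \in Z(\Delta)$ with $\Theta y = b$. Then $|\Xi y| = |b|$, and
\[ 0 \leq y^Tx = (\Xi y)^Ta - |b|^2 \leq |b|(|a|-|b|). \]
Hence $|a| \geq |b|$, and $x^TG^{-1}x \geq 0$ by \eqref{frame}.

(ii) $\Leftrightarrow$ (iii): By Lemma \ref{lem:injective} the map $y \mapsto \Theta y/|\Theta y|$ embeds the compact space $|\Delta|$ in $S^{k-1}$. If it is onto, then it is a homeomorphism. Conversely, an embedding of $S^{k-1}$ in itself is onto. This is trivial for $k = 1$ and follows from invariance of domain for $k \geq 2$.
\end{proof}

Once the inertia of $G$ is known, the copositivity of $G^{-1}$ therefore depends only on the positions of the vanishing entries of $G$.

\begin{theorem} \label{thm:extremal}
Let $A = G^{-1} \in {\cal C}^n$ be of Horn type, with zero complex $\Delta$. Then:
\begin{itemize}
\item[(a)] the zeros of $A$ are the vectors $Gy$ with $y \in Z(\Delta) \setminus \{0\}$, and the minimal zeros are the positive multiples of the columns of $G$;
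\item[(b)] $A$ is extremal if and only if $\Delta$ is not a join; in this case it generates an exposed ray, and it is exceptional if $n \geq 3$;
\item[(c)] the matrices of Horn type with zero complex $\Delta$ form a submanifold of ${\cal S}^n$, whose codimension is the number of vertices and edges of $\Delta$.
\end{itemize}
\end{theorem}

\begin{proof}
We first observe that
\begin{equation} \label{witness}
\mbox{for all $i \not= l$ there exists $j$ such that $G_{ij} = 0 < G_{lj}$.}
\end{equation}
If $i,l$ are not adjacent, take $j = i$. Otherwise let $I$ be a facet containing both, and let $(I \setminus \{l\}) \cup \{j\}$ be the second facet of the sphere $\Delta$ containing $I \setminus \{l\}$. Then $j$ is adjacent to $i$. It is not adjacent to $l$, because $\Delta$ is flag.

(a) A zero $u$ minimizes the form on $\mathbb R_+^n$, so $y = Au \geq 0$, and $y^TGy = u^TAu = 0$. The converse is clear. The support of $Gy$ is the union of the supports of the columns $g_i = Ge_i$ with $y_i > 0$. By \eqref{witness} the supports of different columns are incomparable, which identifies the minimal zeros.

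(b) If $\Delta$ is a join, then $A$ is a direct sum of two non-zero copositive blocks, and is not extremal. Assume that $\Delta$ is not a join. Let $F$ be the exposed face of ${\cal C}^n$ consisting of the forms which vanish on $g_i+g_j$ whenever $G_{ij} = 0$, including $i = j$. It contains $A$. For $X \in F$ we have $Xg_i \geq 0$, and $g_j^TXg_i = 0$ whenever $G_{ij} = 0$. By \eqref{witness} this gives $(Xg_i)_l = 0$ for $l \not= i$, so $\Lambda = XG$ is diagonal. Since $G\Lambda$ is symmetric, $\Lambda_{ii} = \Lambda_{jj}$ whenever $G_{ij} > 0$. Hence $\Lambda$ is scalar and $F = \mathbb R_+A$. An extremal matrix which is not exceptional has rank at most 2, whereas $A$ has rank $n$.

(c) By Theorem \ref{thm:criterion} the inverses of these matrices form an open subset of the space of symmetric matrices vanishing on the diagonal and on the edges of $\Delta$.
\end{proof}

\section{Matrices of Horn type and simplicial fans}

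In this section we express the matrices of Horn type through a positive definite completion problem. We then locate the matrices of \cite{Hildebrand17} among them.

A {\it fan} in $\mathbb R^k$ is a pair $\Sigma = (\Delta,\Theta)$, where $\Delta$ is a simplicial complex on $\{1,\dots,n\}$ and $\Theta \in \mathbb R^{k \times n}$ is injective on $Z(\Delta)$. Its {\it generators} are the columns $\theta_i$ of $\Theta$, and its {\it cones} are generated by the sets $\{\theta_i\}_{i \in I}$, $I \in \Delta$. It is {\it complete} if its cones cover $\mathbb R^k$. In this case $\Delta$ is a piecewise linear $(k-1)$-sphere, by pseudo-radial projection \cite[Chapter 2]{RourkeSanderson}.

\begin{definition}
A {\sl completion} of a complete fan $(\Delta,\Theta)$ is a matrix $X \succeq 0$ such that $X_I = (\Theta^T\Theta)_I$ for all $I \in \Delta$. A complete fan is {\sl free} if it has a positive definite completion.
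\end{definition}

We call a map {\it conewise linear} if its domain is a finite union of polyhedral cones on each of which it is linear. A {\it folding} is a conewise linear map $\Phi: \mathbb R^k \to \mathbb R^N$ such that $|\Phi(v)| = |v|$ for all $v$. It preserves scalar products on each cone of linearity, and is therefore 1-Lipschitz. The completions of a complete fan are exactly the Gram matrices of the vectors $\Phi(\theta_i)$, where $\Phi$ is a folding which is linear on the cones of the fan. The fan is free if these vectors can be made linearly independent.

\begin{theorem} \label{thm:fans}
The matrices of Horn type with zero complex $\Delta$ are exactly the matrices $(X - \Theta^T\Theta)^{-1}$, where $(\Delta,\Theta)$ is a complete fan and $X \succ 0$ is a completion of it. If the fan lies in $\mathbb R^k$, then the matrix has $k$ negative eigenvalues.
\end{theorem}

\begin{proof}
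Let $G^{-1}$ be of Horn type, and choose a frame of $G$. By Theorem \ref{thm:criterion} the fan $(\Delta,2\Theta)$ is complete, and $G + 4\Theta^T\Theta = \Xi^T\Xi + 3\Theta^T\Theta$ is a positive definite completion.

Conversely, let $G = X - \Theta^T\Theta$ be as in the statement, and let $\Phi$ be a folding corresponding to $X$. Then
\[ 2G_{ij} = |\theta_i-\theta_j|^2 - |\Phi(\theta_i)-\Phi(\theta_j)|^2 \geq 0, \]
and $G_I = 0$ for $I \in \Delta$. Let $y \geq 0$ satisfy $y^TGy = 0$, and choose $y' \in Z(\Delta)$ with $\Theta y' = \Theta y$. Then $(y-y')^TX(y-y') = -2y^TGy' \leq 0$, so $y = y'$. Thus $G_I = 0$ holds only for $I \in \Delta$.

It remains to find the inertia. The form $G$ is positive definite on $\ker\Theta$, which has dimension $n-k$. Fix a facet $I$. For $i \in I$, let $(I \setminus \{i\}) \cup \{i'\}$ be the neighbouring facet. Then $G_{ji'} = 0$ for $j \in I \setminus \{i\}$, and $G_{ii'} > 0$. Hence $G$ has a principal submatrix $\left(\begin{smallmatrix} 0 & D \\ D & * \end{smallmatrix}\right)$, with $D \succ 0$ diagonal of size $k$. This submatrix has $k$ negative eigenvalues. Therefore $G \in {\cal H}^n$ and $\nu(G) = k$, and Theorem \ref{thm:criterion} applies.
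\end{proof}

\begin{corollary} \label{cor:link}
Let $G^{-1}$ be of Horn type with $\nu(G) \geq 2$, and let $J$ be the set of neighbours of a vertex $l$ of $\Delta(G)$. Then $(G_J)^{-1}$ exists and is of Horn type, and its zero complex is the link of $l$.
\end{corollary}

\begin{proof}
Write $G = X - \Theta^T\Theta$ as above. The projections of $\theta_j$, $j \in J$, to $\theta_l^\perp$ generate a complete fan whose complex is the link of $l$. Their Gram matrix is the Schur complement of the entry $(l,l)$ in $(\Theta^T\Theta)_{J \cup \{l\}}$. The matrix $X_{J \cup \{l\}}$ has the same row $l$. Its Schur complement is therefore a positive definite completion of the new fan, and the two Schur complements differ by $G_J$.
\end{proof}

\begin{lemma} \label{lem:three}
A matrix in ${\cal S}^3$ with zero diagonal and positive off-diagonal entries has two negative eigenvalues.
\end{lemma}

\begin{proof}
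Its trace is zero and its determinant is positive.
\end{proof}

\begin{theorem} \label{thm:cycle}
Let $n \geq 5$. A matrix $A \in {\cal S}^n$ has non-minimal circulant zero support set if and only if it is of Horn type with zero complex $C_n$.
\end{theorem}

\begin{proof}
We take indices modulo $n$ and let $J_i$ be the complement of $\{i,i+1\}$. If $A = G^{-1}$ has zero complex $C_n$, then by Theorem \ref{thm:extremal} it is exceptional, $G(e_i+e_{i+1})$ is a zero with support $J_i$, and the columns of $G$ are further zeros.

Conversely, let $A$ have non-minimal circulant zero support set, with zeros $z^i$ of support $J_i$. By \cite[Theorems 2.9 and 5.12]{Hildebrand17}, each $A_{J_i}$ is positive semi-definite of corank 2, and $(z^i)^TAz^{i+1} > 0$ for all $i$. Hence $w^i = Az^i$ vanishes on $J_i$, and multiplication by $z^{i \pm 1}$ shows that its other two entries are positive. It follows that $(z^j)^TAz^i > 0$ for all $j \not= i$. By Lemma \ref{lem:three}, $A$ is negative definite on some plane $N$.

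The form $A$ is nonnegative on $L_i = \{ x \,|\, x_i = x_{i+1} = 0 \}$. Hence $\mathbb R^n = L_i \oplus N$ and $\nu(A) = 2$. If $x + x' \in \ker A$ with $x \in L_i$ and $x' \in N$, then $x^TAx = x'^TAx'$, which forces $x' = 0$. Thus $\ker A \subset \bigcap_i L_i = \{0\}$. Put $G = A^{-1}$. The kernel of $A_{J_i}$, viewed as a plane in $L_i$, is mapped by $A$ onto $\spa\{e_i,e_{i+1}\}$. Therefore $G_{\{i,i+1\}} = 0$.

As $\nu(G) = 2$, we may write $G = X - \Theta^T\Theta$ with $X \succ 0$ and $\Theta \in \mathbb R^{2 \times n}$. The vectors $\theta_i,\theta_{i+1}$ have the Gram matrix $X_{\{i,i+1\}}$, so they span a sector $S_i$ with angle in $(0,\pi)$. Its interior contains $\Theta w^i$. Suppose that $\Theta w^i = \Theta y$ with $y \in Z(C_n)$. Then
\[ (y-w^i)^TX(y-w^i) = (y-w^i)^TG(y-w^i) = -2y^Tz^i \leq 0, \]
and $y = w^i$. So $\Theta w^i$ lies in no other sector. In particular, neither of $S_{i-1},S_i$ contains the other, and they lie on opposite sides of their common ray. The closed sequence $\theta_1,\dots,\theta_n,\theta_1$ thus turns in a constant sense. It makes only one turn, because $\Theta w^1$ is covered once. Hence $(C_n,\Theta)$ is a complete fan with completion $X$, and Theorem \ref{thm:fans} applies.
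\end{proof}

For cycles, Theorem \ref{thm:extremal} recovers the extremality and the codimension $2n$ found in \cite{Hildebrand17}.

\section{Edge subdivisions} \label{sec:subdivision}

In this section we show that free fans are abundant. This is the basis of both Theorem \ref{thm:PL} and Theorem \ref{thm:universal}.

Let $\Sigma = (\Delta,\Theta)$ be a fan, $\{a,b\}$ an edge of $\Delta$, and $\alpha,\beta > 0$. Let $\Delta'$ arise from $\Delta$ by replacing each face $I \supset \{a,b\}$ with $(I \setminus \{a\}) \cup \{n+1\}$, $(I \setminus \{b\}) \cup \{n+1\}$, and their subsets. The matrix
\begin{equation} \label{Lmatrix}
L = (e_1,\dots,e_n,\alpha e_a + \beta e_b) \in \mathbb R^{n \times (n+1)}
\end{equation}
maps $Z(\Delta')$ bijectively onto $Z(\Delta)$. We call $\Delta'$ and the fan $(\Delta',\Theta L)$ {\it edge subdivisions} of $\Delta$ and $\Sigma$. The result of finitely many edge subdivisions is called a {\it descendant}. The next lemma is well known, cf.\ \cite{DeConciniProcesi}.

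\begin{lemma} \label{lem:cut}
Let $f$ be a conewise linear map on the union of the cones of a fan $\Sigma$. Then $f$ is linear on the cones of some descendant of $\Sigma$.
\end{lemma}

\begin{proof}
Let $\ell$ be a linear functional. If an edge $\{a,b\}$ satisfies $\ell(\theta_a) > 0 > \ell(\theta_b)$, subdivide it with the new generator in $\ker\ell$. This lowers the number of such edges. Eventually $\ell$ changes sign on no cone, and further subdivisions preserve this property. Do this for all the functionals in the inequalities which define the cones of linearity of $f$. A cone of the resulting fan then lies in every cone of linearity which meets its relative interior.
\end{proof}

A {\it stress} of a complete fan $(\Delta,\Theta)$ is a non-zero matrix $\Omega \succeq 0$ such that $\Theta\Omega = 0$, and $\Omega_{ij} = 0$ whenever $\{i,j\} \not\in \Delta$. The following alternative is standard in rigidity theory, cf.\ \cite{Alfakih}.

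\begin{lemma} \label{lem:stress}
Every stress $\Omega$ and every completion $X$ satisfy $X\Omega = 0$. A complete fan is free if and only if it has no stress.
\end{lemma}

\begin{proof}
We have $\tr X\Omega = \tr \Theta^T\Theta\Omega = 0$, hence $X\Omega = 0$. In particular, a free fan has no stress. If the fan is not free, then the affine space ${\cal X}$ of symmetric matrices agreeing with $\Theta^T\Theta$ on the faces of $\Delta$ misses the open cone of positive definite matrices. Separation gives a non-zero $\Omega \succeq 0$ with $\tr X\Omega \leq 0$ for all $X \in {\cal X}$. Then $\Omega$ vanishes at the unconstrained positions, and $\tr \Theta\Omega\Theta^T \leq 0$ gives $\Theta\Omega = 0$.
\end{proof}

\begin{lemma} \label{lem:push}
Let $\Sigma'$ be an edge subdivision of a complete fan $\Sigma$, with $L$ as in \eqref{Lmatrix}. If $\Omega'$ is a stress of $\Sigma'$, then $L\Omega'L^T$ is a stress of $\Sigma$. In particular, descendants of free fans are free.
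\end{lemma}

\begin{proof}
The matrix $\Omega = L\Omega'L^T$ is positive semi-definite and satisfies $\Theta\Omega = 0$. It vanishes at non-adjacent pairs, because $\Supp Le_i \cup \Supp Le_j \in \Delta$ for $\{i,j\} \in \Delta'$. Suppose that $\Omega = 0$. Then $\Omega' = c\,zz^T$ with $c > 0$, where $z = \alpha e_a + \beta e_b - e_{n+1}$ spans $\ker L$. This gives $\Omega'_{ab} = c\alpha\beta \not= 0$, although $\{a,b\} \not\in \Delta'$.
\end{proof}

\begin{corollary} \label{cor:free}
Every conewise linear map on $\mathbb R^k$ is linear on the cones of some free fan. If $k \geq 2$, then for every sufficiently large $n$ there is such a fan which has $n$ generators and whose complex is not a join.
\end{corollary}

\begin{proof}
The fan of coordinate orthants, with generators $\pm e_1,\dots,\pm e_k$, is free, because the identity matrix of size $2k$ is a completion. Lemmas \ref{lem:cut} and \ref{lem:push} give the first claim.

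Now consider the graph of non-adjacent pairs of a free fan. On subdividing $\{a,b\}$, this graph keeps its edges and gains the edge $\{a,b\}$. The new vertex is not isolated in it, since the matrix $X - \Theta^T\Theta$ of Theorem \ref{thm:fans} has no zero row. Thus subdividing an edge between two components lowers the number of components. Once the graph is connected, it stays so under further subdivisions, each of which adds one generator.
\end{proof}

\begin{theorem} \label{thm:descendant}
Every complete fan has a free descendant.
\end{theorem}

\begin{proof}
Let $\Sigma = (\Delta,\Theta)$ be complete, and let $\lambda: \mathbb R^k \to Z(\Delta)$ be the inverse of $\Theta$. By Corollary \ref{cor:free} there is a free fan $\Sigma_0$ on whose cones $\lambda$ is linear. Let $\Phi$ be a folding which is linear on these cones and maps the generators of $\Sigma_0$ to linearly independent vectors. Then $\lambda = T\Phi$ for some linear map $T$.

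By Lemma \ref{lem:cut}, $\Phi$ is linear on the cones of a descendant $\Sigma'$ of $\Sigma$. Let $\theta_i'$ be its generators and $M$ the matrix with columns $\Phi(\theta_i')$. The product $L$ of the matrices \eqref{Lmatrix} leading from $\Sigma$ to $\Sigma'$ has the columns $\lambda(\theta_i')$, so $L = TM$. Suppose that $\Sigma'$ has a stress $\Omega'$. Since $M^TM$ is a completion, Lemma \ref{lem:stress} gives $M\Omega' = 0$, and hence $L\Omega'L^T = 0$. But this matrix is non-zero by repeated application of Lemma \ref{lem:push}. Thus $\Sigma'$ is free.
\end{proof}

\section{Existence of matrices with prescribed zero complex}

Every zero complex is a flag sphere. In this section we examine to what extent the converse holds.

\subsection{Spheres of arbitrary dimension}

\begin{theorem} \label{thm:PL}
A simplicial complex has a descendant which is the zero complex of a matrix of Horn type if and only if it is a piecewise linear sphere.
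\end{theorem}

\begin{proof}
Necessity follows from Theorem \ref{thm:fans}. Conversely, let $h$ be a piecewise linear homeomorphism from $|\Delta|$ onto the boundary of the cross-polytope in $\mathbb R^k$. It extends by homogeneity to a conewise linear bijection $h: Z(\Delta) \to \mathbb R^k$. Apply Lemma \ref{lem:cut} to the fan in $\mathbb R^n$ with complex $\Delta$ and generators $e_1,\dots,e_n$. We obtain a descendant on whose cones $h$ is linear, and its image under $h$ is a complete fan. Theorems \ref{thm:descendant} and \ref{thm:fans} conclude the proof.
\end{proof}

\subsection{Spheres of dimension two}

In dimension 2 no subdivision is needed. We shall add one vertex at a time, using the following property of the case of cycles.

\begin{lemma} \label{lem:signs}
Let $G^{-1}$ be of Horn type, with a cycle as its zero complex. Let $a,b$ be distinct non-adjacent vertices, and let $J_1,J_2$ be the vertex sets of the two paths which remain after their removal. Then there exists $c$ with $c^TGc < 0$ such that $Gc$ vanishes at $a,b$, is positive on $J_1$, and is negative on $J_2$.
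\end{lemma}

\begin{proof}
We have $\nu(G) = 2$. Choose a frame. The plane spanned by $p_a,p_b$ has signature $(1,1)$, so its orthogonal complement contains a vector $q = \sum_i c_ip_i$ with $[q,q] < 0$. Put $x = Gc$, so that $x_i = [p_i,q]$.

Suppose that $x$ is neither positive nor negative on $J_1$. Then $q$ is orthogonal to a vector $p = \sum_i y_ip_i$, where $y \geq 0$ is non-zero and supported on a vertex or an edge of this path. The vectors $p_a,p_b,p \in q^\perp$ are linearly independent and isotropic, and their mutual products are nonnegative. The space $q^\perp$ is non-degenerate with one negative square, so it contains no totally isotropic plane. The three products are therefore positive, which contradicts Lemma \ref{lem:three}.

The same argument applies to $J_2$. Since $x^TG^{-1}x < 0$, neither $x$ nor $-x$ is nonnegative. Hence the signs on $J_1$ and $J_2$ are opposite, and one of $\pm c$ is as required.
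\end{proof}

\begin{theorem} \label{thm:dim2}
The zero complexes of the matrices of Horn type with three negative eigenvalues are exactly the flag 2-spheres.
\end{theorem}

\begin{proof}
In view of Theorem \ref{thm:criterion} we have to realize a given flag 2-sphere $\Delta$. We use induction on the number $n$ of its vertices. The octahedral sphere is realized by the fan of coordinate orthants. Otherwise, by Lemma \ref{lem:contract} and after renumbering, the contraction of an edge $\{l,n\}$ to the vertex $l$ yields a flag 2-sphere $\Delta_0$. By induction $\Delta_0 = \Delta(G)$ with $G \in {\cal H}^{n-1}$ and $\nu(G) = 3$.

Let $a,b$ be the common neighbours of $l$ and $n$ in $\Delta$. Let $J_1$ and $J_2$ be the sets of neighbours of $l$ and of $n$, respectively, outside of $\{a,b,l,n\}$. Both are non-empty, since all degrees in a flag 2-sphere are at least 4. The link of $l$ in $\Delta_0$ is the cycle $a,J_1,b,J_2$. By Corollary \ref{cor:link} we may apply Lemma \ref{lem:signs} to it. Extend the resulting vector $c$ by zeros, and put $x = Gc$. Then $x_l = x_a = x_b = 0$, the vector $x$ is positive on $J_1$ and negative on $J_2$, and $x^TG^{-1}x < 0$.

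Let $G_\varepsilon$ arise from $G$ by replacing the zeros at the positions $(l,j),(j,l)$, $j \in J_2$, with $-\varepsilon x_j$. Put
\[ g = G_\varepsilon e_l + \varepsilon x, \qquad G' = \begin{pmatrix} G_\varepsilon & g \\ g^T & 0 \end{pmatrix}. \]
For small $\varepsilon > 0$ the vector $g$ vanishes on $\{l,a,b\} \cup J_2$ and is positive elsewhere. Thus $G' \geq 0$ vanishes exactly on the diagonal and on the edges of $\Delta$. For small $\varepsilon$ the matrix $G_\varepsilon$ also has the inertia of $G$, and its Schur complement in $G'$ equals
\[ -g^TG_\varepsilon^{-1}g = -(G_\varepsilon)_{ll} - 2\varepsilon x_l - \varepsilon^2x^TG_\varepsilon^{-1}x = -\varepsilon^2x^TG_\varepsilon^{-1}x > 0. \]
Hence $G' \in {\cal H}^n$, $\nu(G') = 3$, and $\Delta(G') = \Delta$. By Theorem \ref{thm:criterion} the inverse of $G'$ is copositive.
\end{proof}

\subsection{An obstruction in dimension three}

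\begin{lemma} \label{lem:linking}
Let $\Delta$ be a 3-dimensional zero complex, $C$ an induced 4-cycle in $\Delta$, and $C'$ a cycle of length $m$ disjoint from $C$. Then the linking number of $C$ and $C'$ is less than $m/2$ in absolute value.
\end{lemma}

\begin{proof}
Let $\Delta = \Delta(G)$ with $\nu(G) = 4$. The submatrix $G_C$ is a direct sum of two matrices in ${\cal H}^2$, and has signature $(2,2)$. By splitting off the corresponding subspace we obtain a frame in which $\theta_i \in \mathbb R^2 \times \{0\} \subset \mathbb R^4$ for $i \in C$. The homeomorphism $y \mapsto \Theta y/|\Theta y|$ from $|\Delta|$ to $S^3$ maps $C$ into, and hence onto, the great circle in this plane. Up to sign, the linking number is then the winding number about the origin of the projection of $\Theta|C'|$ to the last two coordinates. This projection is a closed polygon with $m$ edges which avoids the origin, and each edge subtends an angle less than $\pi$.
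\end{proof}

\begin{theorem} \label{thm:obstruction}
For every $k \geq 4$ there exists a simplicial $k$-polytope whose boundary complex is flag, but is not the zero complex of a matrix of Horn type.
\end{theorem}

\begin{proof}
For $k = 4$ the polytope of Lemma \ref{lem:polytope} violates Lemma \ref{lem:linking}. A bipyramid over an example is again an example, by Corollary \ref{cor:link} applied to an apex.
\end{proof}

\section{Representation of strictly copositive matrices}

In this section we prove the universality of the matrices of Horn type. We first certify strict copositivity by a folding, and then perturb this folding on a free fan. The first lemma is a homogeneous variant of Brehm's extension theorem \cite{Brehm}.

\begin{lemma} \label{lem:Brehm}
Let $v_1,\dots,v_m \in \mathbb R^k$ and $w_1,\dots,w_m \in \mathbb R^N$ be unit vectors. Suppose that the $w_j$ are linearly independent and that $w_i^Tw_j \geq v_i^Tv_j$ for all $i,j$. Then there exists a folding $\Phi: \mathbb R^k \to \mathbb R^{N+k}$ with $\Phi(v_j) = w_j$ for all $j$.
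\end{lemma}

\begin{proof}
Let $\Phi_0$ be the isometry onto the last $k$ coordinates. We construct foldings $\Phi_j$ with values in $W_j = \Phi_0(\mathbb R^k) + \spa\{w_1,\dots,w_j\}$ such that $\Phi_j(v_i) = w_i$ for $i \leq j$.

Given $\Phi_{j-1}$, put $g(v) = v_j^Tv - w_j^T\Phi_{j-1}(v)$. The orthogonal projection of $w_j$ to $W_{j-1}$ has norm $\rho < 1$. Hence $g(v+tv_j) - g(v) \geq (1-\rho)t$ for $t \geq 0$. Every $v \in \mathbb R^k$ therefore has a unique representation $v = u + tv_j$ with $g(u) = 0$, and $t$ has the sign of $g(v)$. Define
\[ \Phi_j(v) = \left\{ \begin{array}{ll} \Phi_{j-1}(v), & t \leq 0; \\ \Phi_{j-1}(u) + tw_j, & t \geq 0. \end{array} \right. \]
Let $C$ be a cone of linearity of $\Phi_{j-1}$, and $C_0 = C \cap \{g = 0\}$. By the uniqueness above, $v_j \not\in \spa C_0$. So $\Phi_j$ is linear on $C \cap \{g \leq 0\}$ and on $C_0 + \mathbb R_+v_j$, and as $C$ varies these polyhedral cones cover $\mathbb R^k$. The equation $g(u) = 0$ gives $|\Phi_{j-1}(u) + tw_j| = |u + tv_j|$, so $\Phi_j$ is a folding. Clearly $\Phi_j(v_j) = w_j$. For $i < j$ we have $g(v_i) = v_j^Tv_i - w_j^Tw_i \leq 0$, and hence $\Phi_j(v_i) = w_i$.
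\end{proof}

\begin{lemma} \label{lem:certificate}
Let $P \in \mathbb R^{r \times d}$ and $R \in \mathbb R^{k \times d}$ be such that $P^TP - R^TR$ is strictly copositive. Then there exist $N \geq r$ and a folding $\Phi: \mathbb R^k \to \mathbb R^N$ such that
\begin{equation} \label{certificate}
\Phi(v)^TPx > v^TRx \qquad \forall\ v \in \mathbb R^k \setminus \{0\},\ x \in \mathbb R_+^d \setminus \{0\}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\eta,\mu > 0$ such that $|Rx| + \eta \leq |Px| \leq \mu$ on the standard simplex $S \subset \mathbb R^d_+$. Then $[q,q] \geq 0$ on the convex cone
\[ K_0 = \{ (Px,Rx+z) \,|\, x \geq 0,\ |z| \leq \eta {\bf 1}^Tx \} \subset \mathbb R^{r,k}. \]
Let $v_1,\dots,v_m$ be distinct unit vectors such that every unit vector in $\mathbb R^k$ is within distance $\eta/(4\mu)$ of one of them.

We construct convex cones $K_j \subset \mathbb R^{r+j,k}$ on which $[q,q] \geq 0$. Apply Lemma \ref{lem:separation} to $K_{j-1}$ and $v_j$, and append one coordinate to the resulting vector so as to obtain a unit vector $w_j \in \mathbb R^{r+j}$. Then $(w_j,v_j)$ is isotropic and has a nonnegative product with every element of $K_{j-1}$. We may thus put $K_j = K_{j-1} + \mathbb R_+(w_j,v_j)$. By construction,
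\[ w_i^Tw_j \geq v_i^Tv_j, \qquad w_j^TPx \geq v_j^TRx + \eta \qquad \forall\ i,j,\ \forall\ x \in S. \]
Choose linearly independent unit vectors $s_1,\dots,s_m \in \mathbb R^m$ so close to each other that $s_i^Ts_j \geq v_i^Tv_j$. For $\varepsilon \in (0,1)$ the vectors $(\sqrt{1-\varepsilon}\,w_j,\sqrt\varepsilon\,s_j) \in \mathbb R^{r+m} \times \mathbb R^m$ satisfy the assumptions of Lemma \ref{lem:Brehm}. Let $\Phi$ be the resulting folding. If $\varepsilon$ is small, then for every $x \in S$ the function $v \mapsto \Phi(v)^TPx - v^TRx$ exceeds $\eta/2$ at all $v_j$. It is $2\mu$-Lipschitz, hence positive on the unit sphere. Now \eqref{certificate} follows by homogeneity.
\end{proof}

\begin{theorem} \label{thm:universal}
Let $k \geq 2$ and $Q \in {\cal S}^d$. Then the following are equivalent:
\begin{itemize}
\item[(i)] $Q$ is strictly copositive and $\nu(Q) \leq k$;
\item[(ii)] $Q = B^TAB$ for some $n$, some $B \in \mathbb R^{n \times d}$ with $B > 0$, and some $A \in {\cal C}^n$ of Horn type with $\nu(A) = k$;
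\item[(iii)] for every sufficiently large $n$ there is a representation as in (ii) in which $A$ is exceptional and generates an exposed ray of ${\cal C}^n$.
\end{itemize}
\end{theorem}

\begin{proof}
(iii) $\Rightarrow$ (ii) is trivial.

(ii) $\Rightarrow$ (i): Clearly $\nu(Q) \leq k$. For non-zero $x \geq 0$ we have $Bx > 0$. A positive zero of $A$ would lie in $\ker A = \{0\}$, so $x^TQx > 0$.

(i) $\Rightarrow$ (iii): Write $Q = P^TP - R^TR$, where $R$ has $k$ rows, and let $\Phi: \mathbb R^k \to \mathbb R^N$ be given by Lemma \ref{lem:certificate}. Let $n \geq N+k$ be large. By Corollary \ref{cor:free}, $\Phi$ is linear on the cones of a free fan $(\Delta,\Theta)$ with $n$ generators, where $\Delta$ is not a join. In $\mathbb R^{n-k,k}$ consider the vectors
\[ p_i = (\Phi(\theta_i),\theta_i),\quad i = 1,\dots,n; \qquad q_l = (Pe_l,Re_l),\quad l = 1,\dots,d. \]
The Gram matrix of the $q_l$ is $Q$, and $[p_i,q_l] > 0$ by \eqref{certificate}.

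The span $V$ of the $p_i$ contains all vectors $(\Phi(v),v)$. We claim that the form is positive definite on $V^\perp$. Otherwise there is $(a,b) \in V^\perp$ with $b \not= 0$ and $|a| \leq |b|$. Then $\Phi(\pm b)^Ta = \pm|b|^2$, and the Cauchy--Schwarz inequality forces $\Phi(\pm b) = \pm a$. By \eqref{certificate} both $(a,b)$ and $-(a,b)$ have a positive product with $q_1$, which is absurd.

Let $X_0$ be the completion defined by $\Phi$, and let $X_1$ be a positive definite completion. Put
\[ G_\varepsilon = (1-\varepsilon)X_0 + \varepsilon X_1 - \Theta^T\Theta, \qquad 0 < \varepsilon < 1. \]
By Theorems \ref{thm:fans} and \ref{thm:extremal} the matrix $A = G_\varepsilon^{-1}$ is of Horn type with $\nu(A) = k$, is exceptional, and generates an exposed ray. As $\varepsilon \to 0$, the matrix $G_\varepsilon$ tends to the Gram matrix of the $p_i$. By Lemma \ref{lem:Gram} it has frames $p_i^\varepsilon$ which tend to $p_i$. Fix $\varepsilon$ so small that all numbers $B_{il} = [p_i^\varepsilon,q_l]$ are positive. For $x \in \mathbb R^d$ and $q = \sum_l x_lq_l$ we have $(Bx)_i = [p_i^\varepsilon,q]$. Hence \eqref{frame} gives $x^TB^TABx = [q,q] = x^TQx$.
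\end{proof}

\begin{corollary} \label{cor:two}
The products $B^TAB \in {\cal S}^d$, where $B > 0$ and $A$ has non-minimal circulant zero support set, are exactly the strictly copositive matrices with at most two negative eigenvalues. Their closure is the set of all $Q \in {\cal C}^d$ with $\nu(Q) \leq 2$.
\end{corollary}

\begin{proof}
After a renumbering of the vertices, a 1-sphere is a cycle $C_n$. The first claim thus follows from Theorems \ref{thm:universal} and \ref{thm:cycle}. For the second, note that the set in question is closed, and that adding a positive multiple of the identity makes $Q$ strictly copositive without increasing $\nu(Q)$.
\end{proof}

\begin{remark}
The closure is not obtained by merely allowing $B \geq 0$. Let $Q$ be the circulant matrix with first row $(0,1,2,1)$. It has $\nu(Q) = 2$ and the kernel vector $s = (1,-1,1,-1)^T$. Suppose that $Q = B^TAB$, with $B \geq 0$ and $A = G^{-1}$ as in the corollary. The columns of $B$ are zeros of $A$, so $B = GY$, where $Y$ has columns $y_1,\dots,y_4 \in Z(C_n)$, and $Q = Y^TGY$. With respect to $G$, the vector $Ys$ is isotropic and orthogonal to a negative definite plane. Hence $Ys = 0$, and every index in one of the supports $\Supp y_l$ lies in a second one. No two of these supports lie in a common edge, because the off-diagonal entries of $Q$ are positive. They are therefore four distinct edges with no free end, which is impossible in $C_n$ for $n \geq 5$.
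\end{remark}

\section{A matrix of order 12} \label{sec:ico}

In this section we realize the boundary of the icosahedron explicitly. This flag 2-sphere is not a join. It has no vertex of degree 4, so it is not a descendant of the octahedral sphere.

For $j = 0,\dots,3$, let $D_j \in {\cal S}^{12}$ have the entry 1 at the pairs of vertices at graph distance $j$, and 0 elsewhere. The adjacency matrix $D_1$ has the eigenvalues $5,\sqrt5,-1,-\sqrt5$, with multiplicities $1,3,5,3$. On these eigenspaces the antipodal map $D_3$ acts by $1,-1,1,-1$, and $D_2 = D_1D_3$. Hence $G = D_2 + 2D_3$ has the eigenvalues
\[ 7, \qquad -\sqrt5-2, \qquad 1, \qquad \sqrt5-2, \]
with the same multiplicities, and $\nu(G) = 3$. By Theorems \ref{thm:criterion} and \ref{thm:extremal} the matrix
\[ 7G^{-1} = 10D_0 - 4D_1 + 3D_2 - 4D_3 \]
is copositive and exceptional, and generates an exposed ray of ${\cal C}^{12}$. Up to scaling it has 12 minimal zeros, each with the entry 2 at one vertex and the entry 1 at its five neighbours. It lies in a manifold of dimension $78 - 12 - 30 = 36$ of extremal matrices with the same zero complex.

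\section{Conclusions}

The matrices with non-minimal circulant zero support set are the one-dimensional case of a class of copositive matrices which is governed by flag spheres. All flag spheres of dimension 2 occur in this class. In higher dimensions all piecewise linear spheres occur after edge subdivisions, but we have no characterization of those which occur without subdivision. Every strictly copositive matrix arises from a single extremal member of the class by a positive substitution, and cycles suffice precisely when the matrix has at most two negative eigenvalues.

We leave the following questions open:
\begin{itemize}
\item Which flag 3-spheres are zero complexes?
\item Is every zero complex the boundary complex of a convex polytope?
\item Can the order $n$ in Theorem \ref{thm:universal} be bounded in terms of $d$ and $k$ alone?
\item Do the matrices with minimal circulant zero support set of \cite{Hildebrand17} also have counterparts on spheres of higher dimension?
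\end{itemize}

\appendix

\section{Auxiliary results}

This appendix contains two facts on flag spheres and one on Gram matrices. The first is known, and we include its proof for convenience.

\begin{lemma} \label{lem:contract}
Every flag 2-sphere other than the octahedral sphere has an edge whose contraction yields a flag 2-sphere.
\end{lemma}

\begin{proof}
Contracting an edge which lies in no induced 4-cycle preserves flagness and the piecewise linear type of the sphere \cite[proof of Corollary 6.2]{LutzNevo}. So assume that every edge lies in an induced 4-cycle. Among the discs bounded by such cycles, choose a disc $D$ with the fewest triangles, and let $a,b,c,d$ be its boundary. The triangle of $D$ on the edge $ab$ has its third vertex $v$ in the interior of $D$.

By minimality, an induced 4-cycle through the edge $va$ is not contained in $D$. Since $\partial D$ has no chords, this cycle has a vertex $x$ outside of $D$, which is not adjacent to $v$. Its fourth vertex is adjacent to $v$ and $x$ but not to $a$, so the cycle is $v,a,x,c$. In the same way the edge $vb$ lies in a cycle $v,b,x',d$ with $x'$ outside of $D$. The paths $a,x,c$ and $b,x',d$ must meet in the complementary disc, so $x = x'$. By flagness the complex contains the octahedral sphere on $a,b,c,d,v,x$, and hence coincides with it.
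\end{proof}

\begin{lemma} \label{lem:polytope}
There exists a simplicial 4-polytope whose boundary complex is flag and contains two disjoint induced 4-cycles with linking number $\pm2$.
\end{lemma}

\begin{proof}
Let $\gamma(t) = (t,t^2,t^3,t^4)$. In the cyclic polytope with vertices $\gamma(1),\dots,\gamma(8)$ any two vertices span an edge. The cycles $C = (1,3,5,7)$ and $C' = (2,4,6,8)$ bound the chains of oriented triangles $[135] + [157]$ and $[246] + [268]$. These chains do not meet on the boundary of the polytope, because its facets are simplices. Up to sign, the linking number is their intersection number.

Six points on $\gamma$ have a unique affine dependence up to scaling, and its signs alternate. Hence two triangles with disjoint vertex sets on $\gamma$ meet if and only if their parameters interlace, and then they meet transversally in one interior point. By continuity, the sign of this intersection is the same for all parameters $s_1 < t_1 < s_2 < t_2 < s_3 < t_3$. The interlacing pairs are $[135],[246]$ and $[157],[268]$, and both are of this form. The linking number is thus $\pm2$.

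Now perform stellar subdivisions at all boundary faces which are not in $\Gamma = C \cup C'$, in order of decreasing dimension. The result is again the boundary complex of a polytope \cite{EwaldShephard}, and it contains the same link $\Gamma$. Its faces consist of a possibly empty face $\tau \in \Gamma$, together with the new vertices of a chain of faces which contain $\tau$ and are not in $\Gamma$. Hence $\Gamma$ is an induced subcomplex. Since $\Gamma$ is flag and the other conditions are conditions on pairs of vertices, the whole complex is flag.
\end{proof}

\begin{lemma} \label{lem:Gram}
Let $p_1,\dots,p_n \in \mathbb R^{n-k,k}$ have the Gram matrix $G_0$ and the span $V$, and suppose that the form is positive definite on $V^\perp$. Let $G_\varepsilon \in {\cal S}^n$ be non-singular matrices with $\nu(G_\varepsilon) = k$ which tend to $G_0$ as $\varepsilon \to 0$. Then for small $\varepsilon$ there are frames $p_1^\varepsilon,\dots,p_n^\varepsilon$ of $G_\varepsilon$ such that $p_i^\varepsilon \to p_i$ for all $i$.
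\end{lemma}

\begin{proof}
We have $\mathbb R^{n-k,k} = V \oplus V^\perp$. Let $\{p_i\}_{i \in I}$ be a basis of $V$. Then $(G_0)_I$ is non-singular with $k$ negative eigenvalues. The map $T \mapsto T^T(G_0)_IT$ to the symmetric matrices is a submersion at the identity. Hence $V$ has bases $\{p_i^\varepsilon\}_{i \in I}$ with Gram matrix $(G_\varepsilon)_I$ which tend to $\{p_i\}_{i \in I}$.

For $j \not\in I$, define $\bar p_j^\varepsilon \in V$ by $[p_i^\varepsilon,\bar p_j^\varepsilon] = (G_\varepsilon)_{ij}$, $i \in I$. Then $\bar p_j^\varepsilon \to p_j$. The matrix with the entries $(G_\varepsilon)_{jl} - [\bar p_j^\varepsilon,\bar p_l^\varepsilon]$, $j,l \not\in I$, is the Schur complement of $(G_\varepsilon)_I$ in $G_\varepsilon$. It tends to zero, its size is $\dim V^\perp$, and it is positive definite by additivity of the inertia. It is therefore the Gram matrix of vectors $f_j^\varepsilon \in V^\perp$ which tend to zero. The vectors $p_j^\varepsilon = \bar p_j^\varepsilon + f_j^\varepsilon$ complete the required frame.
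\end{proof}

\end{document}
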